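# Interpolation in Robust Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear $L_1$ regression always has a solution that reproduces as many data as it has parameters. We ask whether this remains true for the best $L_1$ approximation of an $m\times n$ matrix by one of rank $r<m\le n$, which has $D=r(m+n-r)$ parameters. It holds for all data if and only if $r=m-1$. For $r\le m/20$ the worst shortfall has order $rm$, a constant fraction of $D$ for square matrices. For rank one and odd $m=n$, the guaranteed number of reproduced entries is exactly $n+1$, instead of $2n-1$. The same mechanism gives an open set of data on which no stationary point of the Frobenius regularized model solves the original problem, however small the regularization is. Under independent bounded noise, by contrast, the shortfall is $O(r^2\sqrt{n\log n})$ with high probability, with no condition on incoherence or signal strength.

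**Index Terms**—Matrix factorization, $L_1$-norm, interpolation, exact regularization

## 1 INTRODUCTION

Fitting a low rank matrix in the entrywise $L_1$-norm is a standard way to resist outliers in structure from motion and image recovery. For a fully observed $M\in\mathbb R^{m\times n}$ the problem reads

$$\min_{\operatorname{rank}L\le r} f(L),\qquad f(L)=\|M-L\|_1, \tag{1}$$

where $1\le r<m\le n$. Lin, Xu and Zha [1] replace it by

$$\min_{U\in\mathbb R^{m\times r},\,V\in\mathbb R^{n\times r}} f(UV^T)+\frac\lambda2\left(\|U\|_F^2+\|V\|_F^2\right), \tag{2}$$

and prove that the limit points of their algorithm RMF-MM are stationary for (2). They also observe that the attained $L_1$ error hardly depends on $\lambda$ [1, Fig. 7].

In linear regression such behavior has a classical explanation. Some solution is a vertex, at which as many residuals vanish as there are parameters [2], and a small regularizer does not change the optimal error [3]. It is natural to ask whether (1) behaves in the same way. How many entries does a solution of (1) reproduce exactly, and does (2) solve (1) when $\lambda$ is small? Our answers are the following.

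- (a) We determine the shapes for which the classical count $D=r(m+n-r)$ is always reached. We find the worst shortfall up to a constant factor when $r\le m/20$, up to $r(r+1)$ when $n\ge rm$, and exactly for rank one and square matrices of odd order (Theorem 1).
- (b) For almost all data whose solutions all reach the count, (2) solves (1) for small $\lambda$. Whenever $r\le m-2$, this fails for every $\lambda>0$ on an open set of data (Theorem 2).
- (c) Under independent bounded noise, all but $O(r^2\sqrt{n\log n})$ of the $D$ entries are reproduced (Theorem 3).

## 2 RELATED WORK

When one factor is fixed, (1) splits into linear programs. Ke and Kanade [4] and Eriksson and van den Hengel [5] built algorithms on this fact, which also yields $r$ exact entries per column. For $r=m-1$ the whole problem reduces to linear regressions, see Brooks and Dulá [6]. We know of no other general bound on the number of exact entries.

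Gillis and Vavasis [7] proved that (1) is NP-hard for $r=1$, and that a sign matrix has a sign matrix among its best rank one approximations. Gong, Lai and Ma [8] showed that, under sparse corruption, the true matrix is a sharp local minimizer at the correct rank. Both concern special data with many coincidences. Çelik et al. [9] studied polyhedral distances to rank one probability models. They related the face of the unit ball on which the optimum lies to polar degrees, and sampled these faces in small cases.

Our proofs borrow several ideas. Lemma 1 adapts prestress stability from rigidity theory [10], a theory that Singer and Cucuringu [11] connected to matrix completion. Section 4.3 uses the identity that three controlled-NOT gates make a swap [12]. Lemma 2 uses the norm minimization of Kempf and Ness [13].

## 3 PROBLEM FORMULATION

### 3.1 Exact Entries and the Defect

The matrices of rank exactly $r$ form a manifold $\mathcal M$ of dimension $D$. We call the solutions of (1) *best approximations*. For a set $A$ of entries, $L_A$ denotes the restriction of $L$ to $A$.

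**Definition 1.** An entry $e$ is *exact* for $L$ if $L_e=M_e$. The *defect* $\delta(M)$ is $D$ minus the largest number of exact entries of a best approximation. We write $\delta^*=\max_M\delta(M)$.

**Proposition 1.**

(a) *Each set $\{M:\delta(M)\ge k\}$ is open.*

(b) *For almost every $M$, each $M_A$ is a regular value of $L\mapsto L_A$ on $\mathcal M$. Moreover, no matrix of rank at most $r$ has more than $r(m_0+n_0-r)$ exact entries in an $m_0\times n_0$ block with $m_0,n_0\ge r$.*

(c) *$0\le\delta^*\le r(m-r)$, and $\delta^*=0$ if $r=m-1$.*

**Proof.** If $M_j\to M$, best approximations of $M_j$ stay bounded. Along a subsequence they have the same exact entries and converge to a best approximation of $M$, for which those entries are still exact. This gives (a). Part (b) follows from Sard's theorem and a dimension count, and it implies $\delta^*\ge0$.

Fix an $r$-dimensional space containing the columns of a best approximation. Refitting each column by a vertex solution gives $rn=D-r(m-r)$ exact entries.

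If $r=m-1$, this space is a hyperplane $z^\perp$. Every column reaches it at least cost by changing one coordinate $i$ that maximizes $|z_i|$. So a regression of row $i$ on the other rows is optimal. Unless $M$ already has rank at most $r$, a vertex solution gives at least $(m-1)n+m-1=D$ exact entries. $\square$

### 3.2 Flexes and Multipliers

Let $L=UV^T\in\mathcal M$, and let $A$ be a set of entries.

**Definition 2.** A *flex* is a pair $(\dot U,\dot V)$ such that $\dot L=\dot UV^T+U\dot V^T$ vanishes on $A$. It is *trivial* if $\dot L=0$, that is, if it equals $(Ug,-Vg^T)$ for an $r\times r$ matrix $g$. A *multiplier* is a matrix $Y$ with $YV=0$ and $Y^TU=0$.

For a multiplier $Y$ we have

$$\langle Y,(U+\dot U)(V+\dot V)^T-L\rangle=\langle Y,\dot U\dot V^T\rangle, \tag{3}$$

and this value is unchanged when a trivial flex is added.

Suppose that $A$ is the set of exact entries, that $Y=\operatorname{sign}(M-L)$ off $A$, and that $|Y_e|\le1-\eta$ on $A$. Comparing entry by entry gives

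$$f(L')-f(L)\ge\eta\|(L'-L)_A\|_1-\langle Y,L'-L\rangle\quad\text{for all }L'. \tag{4}$$

**Lemma 1.** *Let $Y$ be a multiplier with $|Y_e|<1$ on $A$ and $|Y_e|=1$ off $A$. Suppose that $\langle Y,\dot U\dot V^T\rangle<0$ for every nontrivial flex. Let $M^0$ equal $L$ on $A$ and $L+\varepsilon Y$ off $A$. For small $\varepsilon>0$, $L$ is the only best approximation of $M^0$. For $M$ near $M^0$, all best approximations are near $L$ and have their exact entries in $A$.*

**Proof.** A competitor with $f(L')\le f(L)$ satisfies $\|L'-L\|_1\le2\varepsilon mn$. Suppose that competitors $L'\ne L$ exist as $\varepsilon\to0$. Write them as $(U+s\dot U)(V+s\dot V)^T$, where $s\downarrow0$ and $(\dot U,\dot V)$ is a unit vector in a fixed complement of the trivial flexes. By (3) and (4),

$$\eta\|(\dot L+s\dot U\dot V^T)_A\|_1\le s\langle Y,\dot U\dot V^T\rangle .$$

A limit of these unit vectors is a nontrivial flex with $\langle Y,\dot U\dot V^T\rangle\ge0$, a contradiction. The last claim follows by compactness, as in Proposition 1(a). $\square$

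## 4 CONSTRUCTING MATRICES WITH LARGE DEFECT

### 4.1 Sketch of the Construction

Take $u=v=(4,3,2)^T$ and

$$M=uv^T+\varepsilon\begin{pmatrix}0&0&-1\\0&0&1\\-1&1&0\end{pmatrix}.$$

Replacing $(u_3,v_3)$ by $(2s,2/s)$ keeps all exact entries. For $s$ near 1 it costs $4\varepsilon+2(s+1/s-2)$. Thus one parameter is fixed by curvature, and no residual has to vanish for it.

We call the upper left block the *core*, and the last row and column a *gadget*. Below we attach many gadgets to one core and make their interactions cancel.

### 4.2 Attaching Gadgets to a Core

Let $P\in\mathbb R^{p\times r}$ be either the all-ones row $\mathbf 1^T$ or the identity $I_r$, and let $t$ be odd. The matrix $U$ consists of a core $U_0$ with $m_0$ rows, followed by $t$ copies of $P$. The matrix $V$ consists of a core $V_0$ with $n_0$ rows, followed by $t$ copies of $I_r$. The cores depend on parameters $K,K'$ and satisfy $U_0^TU_0\succeq K^2I$ and $V_0^TV_0\succeq K'^2I$.

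The set $A$ consists of the core block, the $t$ diagonal gadget blocks, and some entries between the gadgets and the core, called *anchors*.

After subtracting a trivial flex, any flex vanishes on the core. Because the gadget blocks lie in $A$, on gadget $a$ the flex has the form $(Pg_a,-g_a^T)$ for an $r\times r$ matrix $g_a$. Each anchor says that one row of $Pg_a$, or one column of $g_a$, is orthogonal to a row of $V_0$ or $U_0$, respectively.

We require two conditions.

- (C1) The entries of $Y$ between each gadget and the core lie in $(-1,1)$ on the anchors and equal $\pm1$ elsewhere. They contribute $-P/2$ to the gadget's rows of $YV$, and $-P^TP/2$ to its rows of $Y^TU$.
- (C2) Each gadget has $r^2-k_0$ anchors. Every nonzero $g$ that they allow is symmetric and has $Pg\ne0$.

Zero rows can be added to either core, with $Y=1$ against the gadgets, without affecting these conditions. So $m$ and $n$ may be enlarged freely.

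**Proposition 2.** *Under (C1) and (C2), for all large $K,K'$ the matrix $Y$ can be completed so that Lemma 1 applies, and $\delta^*\ge tk_0$.*

**Proof.** For $a\ne b$, put $\theta_{ab}=1$ if $b-a\in\{1,\dots,(t-1)/2\}$ modulo $t$, and $\theta_{ab}=-1$ otherwise. With zero diagonal, $\theta$ is skew-symmetric and has zero row sums.

Let $Y$ equal $P/2$ on each diagonal gadget block, and the constant $\theta_{ab}$ on block $(a,b)$. By (C1), the gadget rows of $YV$ and $Y^TU$ vanish.

Set the core block to zero for the moment. Let $B_1$ and $B_2$ be the core rows of $YV$ and $Y^TU$. They are bounded independently of $K,K'$, and $U_0^TB_1=U^TYV=B_2^TV_0$. With $^+$ denoting the pseudoinverse, define the core block as

$$Y_0=-B_1V_0^+-(U_0^+)^TB_2^T(I-V_0V_0^+).$$

Then $Y_0V_0=-B_1$ and $Y_0^TU_0=-B_2$, so $Y$ is a multiplier. Also $\|Y_0\|<1$ for large $K,K'$.

The columns of $P$ sum to one, and the $g_a$ are symmetric. Hence every flex satisfies

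$$\langle Y,\dot U\dot V^T\rangle=-\frac12\sum_a\|Pg_a\|_F^2-\sum_{a\ne b}\theta_{ab}\,(g_a\mathbf 1)^T(g_b\mathbf 1).$$

The last sum vanishes by skew-symmetry. So the form is negative on nontrivial flexes, and Lemma 1 applies.

Choose $M$ near $M^0$ that satisfies Proposition 1(b). The number of exact entries of any best approximation is at most

$$r(m_0+n_0-r)+t(pr+r^2-k_0)=D-tk_0.\qquad\square$$

### 4.3 Two Gadgets

The cores are made of *bundles*, each consisting of several multiples of one direction. We describe $U_0$. The core $V_0$ is the same with $K'$ in place of $K$.

**The diagonal gadget.** Take $P=\mathbf 1^T$. For each coordinate vector $e_c$, use the bundle $(K+\frac12)e_c,\ Ke_c$. Both multiplier patterns

$$(-1,\ 1)\qquad\text{and}\qquad\Big(\tfrac{2K-1}{2K+1},\ -1\Big)$$

contribute $-e_c/2$, and the second contains an anchor.

The gadget row uses the first pattern on every bundle. Gadget column $l$ uses the first pattern on bundle $l$ and the second on all others. Then (C1) holds. The $r^2-r$ anchors force $g$ to be diagonal, so (C2) holds with $k_0=r$. This construction needs $m\ge2r+t$ and $n\ge2r+tr$.

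**The swap gadget.** The diagonal gadget spends one column on each unit of defect. To do better, we force $g$ to be symmetric while keeping a constant fraction of its entries free, using only $O(r)$ directions.

Take $P=I_r$. Split the $r$ coordinates into groups whose sizes are distinct powers of two, and identify each group with a space $\mathbb F_2^q$. The $2r$ directions are the coordinate vectors and the characters $\chi_z(y)=(-1)^{z\cdot y}$ of each group, extended by zero.

Anchor row $x$ to $e_y$ for every $y$ outside its group. Within a group, anchor both row $x$ and column $x$ to every $\chi_z$ with $z\cdot x=1$.

A function is orthogonal to these characters exactly when it is invariant under translation by $x$. So the anchors say that $g$ is block diagonal and that, in each block,

$$g(x,y)=g(x,x+y),\qquad g(x,y)=g(x+y,y).$$

It follows that $g(x,y)=g(x,x+y)=g(y,x+y)=g(y,x)$, so $g$ is symmetric.

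The two substitutions generate a group of order at most six. A block of size $s$ therefore has at least $s^2/6$ free parameters. Distinct powers of two with sum $r$ have squares summing to at least $r^2/3$, by induction from $s^2+r'^2/3\ge(s+r')^2/3$ for $r'<s$. Hence the allowed $g$ form a space of dimension $k_0\ge r^2/18$. Discarding redundant anchors leaves $r^2-k_0$ of them, which gives (C2).

For each direction $w$, use the bundle $(K+\frac14)w,\ (K+\frac14)w,\ Kw,\ Kw$. The patterns

$$(-1,-1,1,1),\qquad\Big(\tfrac{4K-1}{4K+1},1,-1,-1\Big),\qquad(1,-1,1,-1)$$

contribute $-w/2$, $0$ and $0$. Row $x$ and column $x$ use the first pattern on $e_x$, the second on their anchored directions, and the third elsewhere. This gives (C1). The construction needs $m,n\ge(8+t)r$.

### 4.4 The Worst Case

**Theorem 1.** *Let $1\le r<m\le n$. Then $\delta^*\le r(m-r)$, and the following hold.*

(a) *$\delta^*=0$ if and only if $r=m-1$.*

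(b) *If $n\ge rm$, then $\delta^*\ge r(m-2r-1)$.*

(c) *For all shapes, $\delta^*\ge r(m-10r)/18$.*

(d) *If $r=1$ and $m=n$, then $n-3\le\delta^*\le n-2$, and $\delta^*=n-2$ for odd $n$.*

*The value $\delta^*$ is attained on an open set of matrices.*

**Proof.** The first and last claims come from Proposition 1. For (b), use the diagonal gadget with the largest odd $t\le m-2r$. For (c), use the swap gadget with the largest odd $t\le m/r-8$. When no positive such $t$ exists, the bound is trivial. The diagonal gadget also gives the lower bounds in (d).

For (a), let $r\le m-2$. Take the diagonal construction with rank one, $t=1$ and size $(m-r+1)\times(n-r+1)$. Replace $L=uv^T$ by $uv^T\oplus I_{r-1}$ and $Y$ by $Y\oplus0$, and add all new entries to $A$.

Now $A$ consists of an $(m-1)\times(n-1)$ block of rank $r$ and $2r-1$ further entries. Up to trivial flexes, the only flexes scale the gadget row and column in opposite directions. So Lemma 1 still applies. For almost every $M$ near $M^0$, best approximations have at most $r(m+n-2-r)+2r-1=D-1$ exact entries.

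It remains to prove the upper bound in (d), which asserts $n+1$ exact entries. By Proposition 1(a), we may assume that $M$ has no zero entry. Take a best approximation $uv^T\ne0$ with the most exact entries. Every row and column contains one, since otherwise refitting it by a weighted median would add one.

Suppose that there are only $n$. After permutations and sign changes, they form the diagonal and $u,v>0$. Put $Y_{ij}=\operatorname{sign}(M_{ij}-u_iv_j)$ for $i\ne j$. Replace $(u_i,v_i)$ by $(e^{s_i}u_i,e^{-s_i}v_i)$. Until a new exact entry appears, the loss is

$$\text{const}-\sum_{i\ne j}Y_{ij}u_iv_je^{s_i-s_j}. \tag{5}$$

As a function of $s_i$ alone, (5) is a constant plus $\alpha_ie^{s_i}+\alpha_i'e^{-s_i}$. Minimality gives $\alpha_i=\alpha_i'\ge0$. If $\alpha_i=0$, we could increase $s_i$ at no cost until a new exact entry appears. One must appear, because $f$ is coercive. So $\alpha_i>0$. Setting $Y_{ii}=\alpha_i/(u_iv_i)>0$ gives $Yv=0$.

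Changing $u_i$ alone by a small amount $s$ changes the loss by $v_i(|s|+Y_{ii}s)$, so $Y_{ii}\le1$. If $Y_{ii}=1$, we could decrease $u_i$ at no cost until another entry of row $i$ becomes exact. Column $i$ would then have none, and refitting it would give at least $n+1$ in total. Hence $0<Y_{ii}<1$.

The Hessian of (5) is positive semidefinite, so for $i\ne j$,

$$(Y_{ij}u_iv_j+Y_{ji}u_jv_i)^2\le4Y_{ii}Y_{jj}u_iv_iu_jv_j<(u_iv_j+u_jv_i)^2 .$$

This forces $Y_{ij}=-Y_{ji}$. But then $0=v^TYv=\sum_iY_{ii}v_i^2>0$, a contradiction. $\square$

## 5 ANALYSIS OF THE REGULARIZED MODEL

Recall that $\frac12(\|U\|_F^2+\|V\|_F^2)\ge\|UV^T\|_*$, with equality when $U^TU=V^TV$. Thus (2) minimizes $f+\lambda\|\cdot\|_*$ over matrices of rank at most $r$. As in [1], a point is *stationary* if all directional derivatives there are nonnegative.

**Theorem 2.**

(a) *The following holds for almost every $M$. If all best approximations have $D$ exact entries, then for all small $\lambda>0$ the product of every global minimizer of (2) solves (1).*

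(b) *If $r\le m-2$, there is a nonempty open set of matrices $M$ such that, for every $\lambda>0$, no stationary point of (2) has a product that solves (1). In particular, no limit point of RMF-MM solves (1).*

**Proof.** (a) Almost every $M$ has rank above $r$. Then a best approximation $L$ has rank exactly $r$, since otherwise one more entry could be corrected. By Proposition 1(b), its exact entries $A$ are local coordinates on $\mathcal M$. So there is a unique multiplier $Y$ with the residual signs off $A$, and optimality gives $|Y_e|\le1$.

We claim that $|Y_e|<1$ on $A$ for almost every $M$. Fix $A$, the signs off $A$, an entry $e\in A$ and a sign $\sigma$. Among the $L$ at which $A$ gives local coordinates, those with $Y_e=\sigma$ form a semialgebraic set.

Suppose that $L$ is an interior point of this set. Let $\dot L$ be the tangent vector that vanishes on $A\setminus\{e\}$ and has $\dot L_e=1$. Scaling the rows and columns of $L$ and $\dot L$ gives $\sum_{ij}Y_{ij}\dot L_{ij}a_ib_j=0$ for all $a,b$ near $\mathbf 1$. This is impossible, because the coefficient at $e$ is $\sigma$. So the set is null in $\mathcal M$, and its image under $L\mapsto L_A$ is null too. The claim follows.

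Now (3) and (4) show that $f$ grows linearly on $\mathcal M$ near each best approximation. Hence there are finitely many of them. By compactness and linear growth at infinity, $f-\min f$ is at least some $\lambda_0>0$ times the nuclear distance to them, on all matrices of rank at most $r$. Every $\lambda<\lambda_0$ works.

(b) Use the example $L=uv^T\oplus I_{r-1}$ from Theorem 1(a), with $K\ne K'$. Along its flex, the nuclear norm has derivative

$$\|u\|\|v\|\left(\|u\|^{-2}-\|v\|^{-2}\right)\ne0 .$$

The differential of $L'\mapsto L'_A$ has rank $D-1$ at $L$, and rank at most $D-1$ nearby. So the flex direction persists continuously near $L$. The nuclear norm is smooth on $\mathcal M$, so its derivative along the flex stays nonzero.

Let $M$ be near $M^0$, and let $L'$ be a best approximation. Its exact entries lie in $A$. Hence $f$ has a two-sided derivative along the flex, and this derivative is zero.

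Suppose that a stationary pair $(U,V)$ of (2) has product $L'$. Stationarity along the trivial flexes gives $U^TU=V^TV$. There the regularizer touches $\lambda\|UV^T\|_*$ from above, so the two have the same derivative. Thus (2) decreases to first order along one sign of the flex, a contradiction. $\square$

## 6 ANALYSIS UNDER RANDOM NOISE

In Section 4 the residual signs were arranged to cancel. We now show that random signs cannot do so, because they make the form in (3) indefinite on every large space of flexes. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Definition 3.** Let $T$ be a $k$-dimensional space of pairs $\xi=(\dot U,\dot V)$, with the Frobenius inner product. Let $S_T(Y)$ be the symmetric operator on $T$ with quadratic form $2\langle Y,\dot U\dot V^T\rangle$. Let $\psi_T(Y)$ be the sum of its positive eigenvalues. Put $w(T)=\mathbb E\,\psi_T(R)$, where $R$ has independent uniform signs.

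We have $\|S_T(Y)\|_F\le\sqrt{2r}\,\|Y\|_F$. So $\psi_T$ is convex and $\sqrt{2rk}$-Lipschitz. For a centered random matrix $Z$ we also have $\mathbb E\psi_T(Z)=\frac12\mathbb E\|S_T(Z)\|_*$.

An invertible $r\times r$ matrix $G$ acts by $G\cdot\xi=(\dot UG,\dot VG^{-T})$. This preserves $\dot U\dot V^T$.

**Lemma 2.** *If $k\ge Cr^2$ and $S_T(Y)$ is definite for some $Y$, then $w(G\cdot T)\ge ck^{3/2}/r$ for some $G$.*

**Proof.** Fix a basis of $T$. Let $\Phi(G)$ be the logarithm of the Gram determinant of its image under $G$. Since $2|\langle Y,\dot U\dot V^T\rangle|\le\|Y\|\,\|G\cdot\xi\|^2$, definiteness shows that $\Phi$ is bounded below.

For an orthonormal basis $(\dot U_a,\dot V_a)$ of $G\cdot T$, put

$$\Sigma_U=\sum_a\dot U_a^T\dot U_a,\qquad\Sigma_V=\sum_a\dot V_a^T\dot V_a .$$

For symmetric $H$, the derivative of $\Phi(Ge^{sH})$ at $s=0$ is $2\operatorname{tr}H(\Sigma_U-\Sigma_V)$. The $k$-dimensional subspaces with $\|\Sigma_U-\Sigma_V\|_F\ge1$ form a compact set. From any of them, $\Phi$ can therefore be lowered by a fixed amount. So some $G$ has $\|\Sigma_U-\Sigma_V\|_F<1$. As $\operatorname{tr}(\Sigma_U+\Sigma_V)=k$, this gives $4\operatorname{tr}\Sigma_U\Sigma_V\ge k^2/r-1$.

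For $S=S_{G\cdot T}(R)$ we obtain

$$\mathbb E\|S\|_F^2=\sum_{a,b}\|\dot U_a\dot V_b^T+\dot U_b\dot V_a^T\|_F^2=2\operatorname{tr}\Sigma_U\Sigma_V+2\sum_{a,b}\operatorname{tr}(\dot U_a^T\dot U_b\dot V_a^T\dot V_b).$$

Bessel's inequality gives $\sum_b\|\dot U_a^T\dot U_b\|_F^2\le r\|\dot U_a\|_F^2$, and likewise for $\dot V$. So the last term is at most $rk$ in absolute value, and $\mathbb E\|S\|_F^2\ge k^2/(4r)$.

Hoeffding's inequality on a $\frac14$-net of the unit sphere gives $\Pr(\|S\|>s)\le2\cdot9^ke^{-s^2/8}$. Since $\|S\|_F^2\le\|S\|\|S\|_*\le k\|S\|^2$, it follows that $\mathbb E\|S\|_F^2\le C\sqrt k\,\mathbb E\|S\|_*+C$. Comparing the two bounds proves the lemma. $\square$

The flex space depends on the noise, so we need a union bound. Fix a matrix $L_0$. Let $x(L)$ be obtained from $L-L_0$ by clipping each entry to $[-1,1]$ and rounding it down to a multiple of $1/(mn)$. For a set $I$ of $r$ rows, let $T(U,V,A,I)$ be the space of flexes whose $\dot U$ vanishes on those rows.

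**Lemma 3.** *Let $h=Crn\log n$. The set $\mathcal X$ of all $x(L)$ with $\operatorname{rank}L\le r$ has at most $e^h$ elements. There is a family $\mathcal T$ of at most $e^h$ subspaces such that the orthogonal projector of every $T(U,V,A,I)$ is within $n^{-4}$, in operator norm, of that of a member of $\mathcal T$.*

**Proof.** We use the fact that $N$ polynomials of degree at most $q$ in $d$ variables take at most $(CNq)^d$ sign vectors in $\{-,0,+\}^N$ [14], [15]. Here $d=r(m+n)$. The matrix $x(UV^T)$ is determined by the signs of $n^{O(1)}$ quadratics, which gives the first claim.

The space $T(U,V,A,I)$ is the kernel of a matrix that is affine in $(U,V)$. Choose a maximal independent set of its rows, and then a maximal minor of largest modulus. There are $n^{O(d)}$ possible choices in total.

By Cramer's rule, the kernel is the graph of a matrix whose entries are ratios of minors and lie in $[-1,1]$. Rounding them to multiples of $1/(dn^4)$ moves the projector by at most $n^{-4}$. The rounded values are determined by the signs of $n^{O(1)}$ polynomials of degree at most $d$. $\square$

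Passing to the nearby member of $\mathcal T$ preserves the dimension. It changes $\psi_T(Y)$ by at most $C$ whenever all $|Y_e|\le1$, and hence it changes $w(T)$ by at most $C$.

**Theorem 3.** *Let $M=L_0+E$ with $\operatorname{rank}L_0\le r$. Suppose that the entries $E_e$ are independent, lie in $[-1,1]$, have densities at most $\beta$, and satisfy, for some $\gamma>0$,*

$$\mathbb E|E_e-s|-\mathbb E|E_e|\ge\gamma s^2\qquad(|s|\le1). \tag{6}$$

*Then with probability at least $1-e^{-n}$,*

$$\delta(M)\le C\,\frac\beta\gamma\,r^2\sqrt{n\log n}.$$

**Proof.** The assumptions imply that $\beta\ge\frac12$, that $\gamma\le1$, and that each $E_e$ has median zero.

*Step 1: a good event.* For $x\in\mathcal X$, put $Y^x=\operatorname{sign}(E-x)$ and $b=\mathbb EY^x$. Then $\|b\|_F\le2\beta\|x\|_F$. An independent copy $\tilde Y^x$ satisfies $\mathbb E|Y^x_e-\tilde Y^x_e|=1-b_e^2$. With $\odot$ denoting the entrywise product, symmetrization and Jensen's inequality give

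$$\mathbb E\psi_T(Y^x-b)\ge\tfrac12\mathbb E\psi_T\big(R\odot|Y^x-\tilde Y^x|\big)\ge\tfrac12\mathbb E\psi_T(R-R\odot b\odot b).$$

Hence $\mathbb E\psi_T(Y^x)\ge\frac12w(T)-C\sqrt{rk}\,\beta\|x\|_F$, where $k=\dim T$.

By Talagrand's inequality [16], a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2}$. We combine it with the Hoeffding and Chernoff inequalities and take a union bound. With probability at least $1-e^{-n}$, all $x\in\mathcal X$ and $T\in\mathcal T$ satisfy

$$\psi_T(Y^x)\ge\tfrac12w(T)-C\sqrt{rk}\,\big(\beta\|x\|_F+\sqrt h\big), \tag{7}$$

$$\|E-x\|_1-\|E\|_1\ge\gamma\|x\|_F^2-C\sqrt h\,\|x\|_F, \tag{8}$$

$$\#\{e:\ x_e\le E_e\le x_e+1/(mn)\}\le C(\beta+h). \tag{9}$$

Almost surely, $M$ also has rank above $r$ and satisfies Proposition 1(b). Fix such an outcome.

*Step 2: a definite form.* Let $\phi(L)=\sqrt{1+\|L\|_F^2}$. For small $\varepsilon>0$, let $L=UV^T$ minimize $f-\varepsilon\phi$ over matrices of rank at most $r$. These minimizers stay bounded as $\varepsilon\to0$, and their limit points are best approximations. So we may assume $f(L)\le f(L_0)+1$.

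The rank of $L$ is exactly $r$, since otherwise correcting one entry would lower the objective. Let $A$ be its set of exact entries, and put $k=D-|A|$. First order optimality gives a matrix $Y$ with $|Y_e|\le1$, equal to the residual signs off $A$, such that $Y'=Y+\varepsilon\nabla\phi(L)$ is a multiplier.

By regularity, each flex is tangent to a curve that keeps $A$ exact. By (3), along this curve the objective changes by

$$-s^2\Big(\langle Y',\dot U\dot V^T\rangle+\tfrac\varepsilon2\nabla^2\phi(L)[\dot L,\dot L]\Big)+o(s^2).$$

The Hessian of $\phi$ is positive definite. Therefore $\langle Y',\dot U\dot V^T\rangle<0$ for all nontrivial flexes.

Choose a set $I$ of $r$ independent rows of $U$. Then $T=T(U,V,A,I)$ is a complement of the trivial flexes within the space of flexes. It has dimension $k$, and $S_T(Y')$ is negative definite.

We may assume $k\ge Cr^2$, since otherwise the desired bound on $k$ already holds. Note that $G\cdot T=T(UG,VG^{-T},A,I)$. By Lemma 2, we can choose the factorization of $L$ so that

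$$w(T)\ge ck^{3/2}/r,\qquad\psi_T(Y')=0 .$$

*Step 3: comparison.* Let $x=x(L)$. Clipping does not increase the distance to $E$, so $\|E-x\|_1\le f(L)+1\le\|E\|_1+2$. By (8), $\|x\|_F\le C\sqrt h/\gamma$.

The matrices $Y$ and $Y^x$ agree outside the entries counted in (9). Hence $\|Y'-Y^x\|_F\le C\sqrt{\beta+h}$. Applying (7) to the member of $\mathcal T$ near $T$ gives

$$0=\psi_T(Y')\ge\frac{ck^{3/2}}r-C\sqrt{rk}\,\frac\beta\gamma\sqrt h .$$

Thus $k\le C(\beta/\gamma)r^{3/2}\sqrt h$, which is the claimed bound. Finally, let $\varepsilon\to0$ along a subsequence on which $A$ is constant and $L$ converges. The limit is a best approximation that is exact on $A$. $\square$

Gaussian noise with symmetric uniform outliers, as in [1, Section 6.1], is also covered. Condition on all entries being $O(\sqrt{\log n})$ and rescale. Then $\beta=O(\sqrt{\log n})$ and $\gamma$ is bounded below. With no missing entries, the defect is therefore $O(r^2\sqrt n\log n)$ with probability tending to one, with a constant depending on the noise law.

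## 7 CONCLUSION

The vertex property of $L_1$ regression extends to low rank approximation only in the hyperplane case. For square matrices of rank at most $n/20$, a constant fraction of the parameters can be fixed by curvature alone. At rank one this fraction tends to one half. The same mechanism can keep RMF-MM from solving the unregularized problem for any $\lambda>0$. For square matrices under independent noise and at fixed rank, the fraction tends to zero.

We have not found the exact worst case constant for square matrices with $r\ge2$, and the rank one value for even $n$ is determined only to within one. We do not know whether the rate in Theorem 3 is optimal. All our results concern fully observed matrices.
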